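# The price of curvature in contour averaging

Claude

*Autonomous unpublished manuscript*

**Abstract**

Contour averaging estimates a density at a point from a thin window laid along a line or a parabola. We ask whether the data can match an oracle that chooses the window separately at each point. Let $\rho(x)$ be the least value of squared oscillation plus a variance bound, among windows at $x$ whose axis is a polynomial graph of degree at most $k$, with curvature at most of the order of its reciprocal length. For densities with a known bound, in any dimension $d\ge2$ and for any fixed $k\ge2$, one estimator has mean integrated squared error on a cube at most $C(\log n)^5$ times the $L^{(d+1)/2}$ norm of $\rho$ over a larger cube. No smaller exponent is possible. Relative to the integral of $\rho$, the unavoidable loss is a factor $n^{(d-1)/(d+1)}$, up to logarithms. For flat axes that loss is at most $C(\log n)^5$, in every dimension.

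*AMS subject classifications:* primary 62G07; secondary 62C20

*Keywords:* Contour; Ideal spatial adaptation; Nonparametric density estimation; Oracle inequality; Sausage-shaped kernel

## 1. Introduction

We determine how much of the potential gain from averaging along curves can be realised when nothing is assumed about the smoothness of a surface. Cheng and Hall [4] reduced the variance of a bivariate kernel estimator by averaging it along the line segment or parabolic arc on which it varies least. The result is a sausage-shaped kernel, refitted at every point. Their theory concerns a fixed smooth density with nonvanishing gradient. The family of sausages, however, defines a benchmark for every density: the risk $\rho(x)$ of the best sausage at $x$. Can this benchmark be attained, and does it matter whether the sausages may bend?

We answer these questions for bounded densities, measuring the bias of a window by the oscillation of the density on it. Error is integrated over a cube, and the benchmark over a larger cube. In dimension $d$ the axis of a window is a polynomial hypersurface of fixed degree, subject to the type of curvature constraint used in [4].

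The answer has three parts.

- For curved windows, the $L^p$ norm of $\rho$ is attainable up to logarithms if and only if $p\ge(d+1)/2$. Thus for parabolas in the plane the critical exponent is $3/2$.
- Matching the integral of $\rho$ for curved windows costs a factor $n^{(d-1)/(d+1)}$, up to logarithms.
- For flat windows, that integral is attainable up to logarithms in every dimension.

The main work is the upper bound at the critical exponent. The oracle's windows may change direction, curvature and size arbitrarily from point to point. What replaces regularity is the fact that axes at different heights of the surface cannot cross.

Comparison with an ideal spatially adaptive estimator goes back to Donoho and Johnstone [6]. Univariate windows were treated by Lepski, Mammen and Spokoiny [15] and Goldenshluger and Nemirovski [11], and variable coordinatewise bandwidths by Lepski [14]. The closest general result is that of Goldenshluger and Lepski [10], whose selection rule allows rotated kernels. It requires the kernels to commute, and charges each kernel for its bias at neighbouring points as well as at the point of interest. Juditsky, Lepski and Tsybakov [12] applied that approach to composite functions of smoothness at most two.

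Polzehl and Spokoiny [17] and Maleki, Narayan and Baraniuk [16] selected oriented neighbourhoods for piecewise constant images with smooth edges. Wedgelets [5] and bandlets [7] compete with an oracle that pays for each piece of a partition, whereas our oracle pays nothing for changing its window. We know of no earlier oracle inequality for freely varying curved windows.

Our lower bound uses the standard perturbations of a smooth boundary; see Korostelev and Tsybakov [13]. For these, a curved window behaves much like the membership oracle of Arias-Castro, Salmon and Willett [1]. The passage from approximation to estimation is ordinary penalised model selection [3].

Section 2 defines the benchmark and the estimator. Results are stated in Section 3, illustrated in Section 4 and proved in Section 5.

## 2. Methodology

### 2.1. Windows and ideal risk

Fix integers $d\ge2$ and $k\ge1$, and put $m=d-1$. Let $X_1,\dots,X_n$, $n\ge2$, be independent with density $g$ on $\mathbb R^d$. We assume only that

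$$g\text{ is Borel measurable and }0\le g\le1\text{ everywhere.}\tag{$C_g$}$$

Another known upper bound would change only the constants. A *window* at $x$ is a set which, in some orthonormal coordinates $(u,y)\in\mathbb R^m\times\mathbb R$ with origin $x$, has the form

$$W=\{(u,y):|u|<\ell,\ |y-P(u)|<h\},\qquad 0<h\le\ell\le1 .$$

Here $P$ is a polynomial satisfying

$$\deg P\le k,\quad P(0)=0,\quad\nabla P(0)=0,\quad\|\nabla^2P(u)\|\le2/\ell\ \text{ for }|u|\le\ell,\tag{$C_P$}$$

where $\|\nabla^2P\|$ is the operator norm of the Hessian. The *axis* of $W$ is the graph of $P$ over $|u|<\ell$. For $d=2$, the cases $k=1$ and $k=2$ are square-ended versions of the straight and parabolic sausages in [4], with $\ell$ in place of $\lambda h$.

Write $|W|$ for volume, and $\operatorname{osc}(g,W)=\sup_Wg-\inf_Wg$. The window average $\hat g_W=(n|W|)^{-1}\sum_i1_W(X_i)$ satisfies

$$E\{\hat g_W-g(x)\}^2\le\operatorname{osc}(g,W)^2+(n|W|)^{-1}.\tag{2.1}$$

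Since $|W|$ is a constant multiple of $h\ell^m$, we define the ideal risk by

$$\rho(x)=\inf_W\big\{\operatorname{osc}(g,W)^2+(nh\ell^m)^{-1}\big\},$$

the infimum being over windows at $x$. Clearly $n^{-1}\le\rho\le2$. Also $\rho$ is upper semicontinuous, because a slightly reduced window can be translated inside the original one. Put $\mathscr S=[0,1)^d$, $\mathscr S^+=[-1,2]^d$,

$$\|f\|^2=\int_{\mathscr S}f^2,\qquad R_p(g)=\Big(\int_{\mathscr S^+}\rho^p\Big)^{1/p}.$$

Except in Section 4, $c$ and $C$ denote positive constants depending only on $d$ and $k$.

### 2.2. The estimator

A *step* is a function on $\mathscr S$ of the form $\alpha1_H+\beta1_{H^c}$, where $\alpha,\beta\in[0,1]$ and $H=\{\phi>0\}$ for a polynomial $\phi$ of degree at most $k$. A *formula of size $N$* is an expression built from $N$ steps, counted with repetition, by the binary operations $\max$ and $\min$.

The sets $H$ form a Vapnik–Chervonenkis class. Hence there is a subfamily of at most $n^C$ of them such that every $H$ differs from some member, within $\mathscr S$, by volume at most $1/n$; see Dudley [8]. Restrict $H$ to this subfamily, and $\alpha,\beta$ to multiples of $1/n$. Let $T\le n^C$ be the number of restricted steps. Our estimator $\tilde g$ minimises

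$$\|f\|^2-\frac2n\sum_{i:X_i\in\mathscr S}f(X_i)+\frac{10\,N(f)\log(16T)}n\tag{2.2}$$

over formulas $f$ in the restricted steps, where $N(f)$ denotes size. This is an exhaustive search, and we make no claim of computational efficiency.

### 2.3. Why curvature matters

Suppose $g$ is constant on either side of an edge of bounded curvature. At distance $s$ from the edge, a curved window can have thickness of order $s$ and length of order $1$, by bending away. Then $\rho\le C\min\{1,(ns)^{-1}\}$, and $R_p$ is about $n^{-1/p}$. A statistician must locate the edge, at a cost $n^{-2/(d+1)}$. The two orders agree at $p=(d+1)/2$.

The underlying cause is that two disjoint curved axes can nearly touch and then separate widely, which flat axes cannot do. But wide separation uses up volume, so it cannot happen too often. Step 5 of Section 5.1 makes this count, and shows that no density requires a larger exponent than the edge does.

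## 3. Theoretical properties

### 3.1. Approximation

Put $p_k=1$ if $k=1$, and $p_k=(d+1)/2$ if $k\ge2$. Our first result is deterministic, and does not require $g$ to integrate to one.

**Theorem 3.1.** *Assume $(C_g)$. There is a formula $f$ such that*

$$N(f)\le C\,n(\log n)^3R_{p_k}(g),\qquad\|f-g\|^2\le C(\log n)^5R_{p_k}(g).$$

### 3.2. Density estimation

**Theorem 3.2.** *For every density satisfying $(C_g)$, and every $n\ge2$,*

$$E\|\tilde g-g\|^2\le C(\log n)^5R_{p_k}(g).\tag{3.1}$$

*There is also a data-driven choice of a window $\hat W_x$ at each $x$ such that the estimator $x\mapsto\hat g_{\hat W_x}$ satisfies (3.1).*

The rule $\hat W_x$ is derived from $\tilde g$, and is not the least-variation rule of [4]. Note too that oscillation gives no credit for cancellation of bias across a window. The theorem therefore does not contain the second-order rates discussed in [4].

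### 3.3. Optimality

Define the price of adaptation by

$$\pi_n(p)=\inf_{\bar g}\sup_g\frac{E\|\bar g-g\|^2}{R_p(g)},$$

where $\bar g$ ranges over all estimators and $g$ over densities satisfying $(C_g)$. Theorem 3.2 and Hölder's inequality give $\pi_n(p)\le C(\log n)^5$ for $p\ge p_k$.

**Theorem 3.3.** *Let $k\ge2$ and $1\le p<(d+1)/2$. For all sufficiently large $n$,*

$$\pi_n(p)\ge c\,n^{1/p-2/(d+1)}(\log n)^{-1}.$$

*For $p=1$ the exponent is exact:*

$$c\,n^{(d-1)/(d+1)}(\log n)^{-1}\le\pi_n(1)\le C\,n^{(d-1)/(d+1)}(\log n)^5 .$$

Thus the change occurs in passing from degree one to degree two. Higher degrees alter neither the critical exponent nor the power of $n$ in $\pi_n(1)$. We have not tried to optimise the logarithms.

### 3.4. Nonparametric regression

Suppose the pairs $(X_i,Y_i)$ are independent and identically distributed, with $X_i$ uniform on $\mathscr S$, $0\le Y_i\le1$ and $E(Y_i\mid X_i)=g(X_i)$, where $g$ satisfies $(C_g)$. Replace $f(X_i)$ by $Y_if(X_i)$ in (2.2). Then (3.1) holds for $\tilde g$, with the same proof.

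## 4. Examples

Our examples are analytic. First suppose $g$ is Hölder continuous with exponent $\alpha\le1$. Suppose also that through each point of $\mathscr S^+$ there passes a hypersurface on which $g$ is constant, given over a tangent disc of fixed radius by a function with uniformly bounded $C^{k+1}$ norm. Take $P$ to be its Taylor polynomial, and $\ell=h^{1/(k+1)}$. The oscillation is $O(h^\alpha)$, so

$$\sup_{\mathscr S^+}\rho=O\big(n^{-2\alpha/\{2\alpha+1+m/(k+1)\}}\big).$$

Rates of this type are known for composite functions [2,12]. Here the contours need not come from a common smooth function.

For a Lipschitz density in the plane the bound is $n^{-4/7}$ for lines and $n^{-3/5}$ for parabolas. The first order is exact where $g$ is smooth with nonzero gradient and nonzero contour curvature, since a short flat window there has oscillation at least $c(h+\ell^2)$. So the curved case of (3.1) can improve on the flat case by a power of $n$.

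Next let $d=k=2$, and suppose $g$ agrees with two such Lipschitz functions on the two sides of a simple closed $C^2$ curve. The curve may cut the contours at any angles. At distance $s$ from it, choose windows as follows.

- If $n^{-1/4}\le s\le n^{-1/10}$, follow the contour, with $\ell\asymp s$ and $h\asymp(ns)^{-1/3}$.
- If $n^{-1}\le s<n^{-1/4}$, run parallel to the edge and bend away from it, with $h\asymp s$ and $\ell\asymp(ns)^{-1/3}$.

This gives $\rho\le C[n^{-3/5}+\min\{1,(ns)^{-2/3}\}]$, and so $R_{3/2}=O(n^{-3/5})$. The gain from parabolas survives the edge, although $\sup\rho$ need no longer tend to zero.

## 5. Proofs

### 5.1. Proof of Theorem 3.1

Put $t=1/n$ and $R=R_{p_k}(g)$. We shall show that for each $a\in[t^{1/2},1]$ there is a formula $F_a$ with

$$N(F_a)\le C(\log n)^2R/t,\qquad a^2|E_a|\le C(\log n)^2R,\tag{5.1}$$

where $E_a=\{x\in\mathscr S:|F_a(x)-g(x)|>C_0a\log n\}$ and $C_0\ge3$ is a constant.

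This suffices. Let $a$ run upwards through the values $2^st^{1/2}\le1$, $s=0,1,\dots$. Start with $f$ equal to the first $F_a$, and at each later stage replace $f$ by

$$\min\{\max(f,F_a-C_0a\log n),\ F_a+C_0a\log n\},$$

truncating the two bounds to $[0,1]$. Nondecreasing maps commute with $\max$ and $\min$, so the result is a formula of size at most $2\sum_aN(F_a)$.

At a stage with $x\notin E_a$, the value $f(x)$ is projected onto an interval containing $g(x)$. Its error does not increase, and becomes at most $2C_0a\log n$. The error never exceeds $1$. Considering the largest $a$, if any, for which $x\in E_a$, we obtain

$$\|f-g\|^2\le C(\log n)^2\Big(t+\sum_aa^2|E_a|\Big).$$

There are at most $C\log n$ values of $a$, and $R\ge t$, so the theorem follows.

From now on fix $a$, and put $v=t/a^2\in[t,1]$.

**Step 1: Geometry of the axes.** Call $z$ *good* if $\rho(z)<a^2$, and *bad* otherwise. Let $\mu$ be the volume of the bad points in $\mathscr S^+$. For each good $z$ fix a window $W_z$ at $z$ with

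$$\operatorname{osc}(g,W_z)<a,\qquad h_z\ell_z^m>v,\qquad\rho(z)>t/(2h_z\ell_z^m).\tag{5.2}$$

Call its axis a *sheet*, with centre $z$, length $\ell_z$, *level* $g(z)$ and defining polynomial $\phi=y-P(u)$. Since $|\nabla\phi|<3$ for $|u|<\ell_z$,

$$W_z\supseteq B(w,h_z/3)\quad\text{for each point $w$ of the sheet with }|u|\le\ell_z/2,\tag{5.3}$$

where $B(w,r)$ denotes an open ball. Say that a sheet *belongs to* $(o,r)$ if its centre is in $B(o,4r)$ and its length is at least $Dr$. The constant $D\ge10^4$ is fixed by the next lemma. By $(C_P)$, for such a sheet,

$$\nabla\phi\text{ is within }1/100\text{ of a fixed unit vector on }B(o,30r).\tag{5.4}$$

**Lemma 5.1.** *Let $D$ be sufficiently large. Suppose two sheets belonging to $(o,r)$ have levels more than $4a$ apart. Then there are orthonormal coordinates $(u,y)$ with origin $o$ in which every sheet belonging to $(o,r)$ meets*

$$Z=\{|u|<20r,\ |y|<20r\}$$

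*in the graph of a function on $\{|u|<20r\}$ with slope at most $1/10$.*

*Proof.* Rescale so that $r=1$. As $D\to\infty$, sheets converge along subsequences, locally in $C^1$, to hyperplanes. Nonparallel hyperplanes cross, and the crossing persists under small perturbations. So if $D$ is large, any two disjoint sheets have nearly parallel normals at their centres.

By (5.2) the two given sheets are disjoint, and every other sheet misses at least one of them. Hence all the normals are nearly parallel. Take the $y$-axis along one of them and use (5.4). ∎

We call these coordinates the *frame* at $(o,r)$, fixing them up to reversal of $y$. When working in a frame we identify a sheet with its part in $Z$. Disjoint sheets are then ordered, and a connected subset of $Z$ which misses a sheet lies on one side of it.

**Lemma 5.2.** *Let $L\ge2r$. Suppose two sheets with levels more than $4a$ apart belong to both $(o,r)$ and $(o',L)$. Let $V$ be the volume between them in the cylinder of $(o',L)$. Then their vertical distance $\Delta(u)$ in the frame at $(o,r)$ satisfies*

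$$\sup_{|u|<r}\Delta(u)\le C\inf_{|u|<r}\Delta(u)+Cr^2L^{-m-2}V.$$

*If $k=1$, the last term may be omitted.*

*Proof.* Parametrise the first sheet as $(w,P(w))$ in its own coordinates, and let $q(w)$ be the value there of the defining polynomial of the second. Then $q$ is a polynomial of degree at most $k^2$. In either cylinder, $|q|$ is comparable to the vertical distance between the sheets, by (5.4). Thus $\int_{|w|<L}|q|\le CV$, and equivalence of norms on polynomials gives

$$M:=\sup_{|w|\le4L}\|\nabla^2q(w)\|\le CL^{-m-2}V.$$

If $k=1$ then $M=0$.

Points of the first sheet over $|u|<r$ have $|w|<6r$. On $|w|<7r$ the function $q$ has constant sign, say positive. For $|w_0|<6r$, a step of length $r$ against the gradient gives

$$r|\nabla q(w_0)|\le q(w_0)+Mr^2,$$

as in Glaeser's inequality [9]. Taylor's formula now yields $q(w)\le C\{q(w_0)+Mr^2\}$ for $|w|<6r$. ∎

**Step 2: A scale for each point.** Partition $\mathscr S$ into nested cubes whose sides are powers of $1/64$. Index the generations by $j=0,\dots,J$, with diameters $r_j=64^jr_0$, where

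$$Dr_0\le t<Dr_1,\qquad Dr_J\le1<Dr_{J+1}.$$

Then $J+1\le C\log n$. We identify a cube $Q$, having centre $o$ and diameter $r$, with the pair $(o,r)$. Its cylinder $Z_Q$ lies in $B(o,30r)$. This ball lies in $\mathscr S^+$, and also in $B(o',r')$ if $(o',r')$ is the parent cube.

Let $x\in\mathscr S$ be good, and let $(o_j,r_j)$ be the cube of generation $j$ containing it. Let $\Gamma_j(x)$ be the component containing $x$ of the interior of

$$\{z\in B(o_j,4r_j):|g(z)-g(x)|\le3(j+1)a\}.$$

These sets increase with $j$. Put $z_0=x$, noting that $\ell_x>v\ge Dr_0$. Given $z_j$, choose if possible a good point $z_{j+1}\in\Gamma_j(x)$ whose sheet has length at least $Dr_{j+1}$. If there is none, stop and call $(o_j,r_j)$ the *anchor* of $x$. This happens by generation $J$.

Write $\Sigma_j(x)$ for the sheet with centre $z_j$. That centre lies in $B(o_j,r_j)$, so the sheet belongs to $(o_j,r_j)$.

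**Lemma 5.3.** *If the anchor of $x$ has generation $j$, then $\int_{\Gamma_j(x)}\rho\ge ct$.*

*Proof.* Put $r=r_j$. Every good $z\in\Gamma_j(x)$, including $z_j$, has $h_z\le\ell_z<64Dr$. Use the coordinates of $W_{z_j}$. For $|u|<r$, the point $(u,P(u))$ lies in $\Gamma_j(x)\cap B(o_j,3r)$, and there $|g-g(x)|<(3j+1)a$. Let $I_u$ be the longest open vertical segment in $\Gamma_j(x)$ rising from that point. By (5.2),

$$|I_u|\ge\min(h_{z_j},r)\ge cv/r^m.\tag{5.5}$$

Every good $z\in I_u$ has $h_z\le C|I_u|$. Indeed, if $I_u$ ends on $\partial B(o_j,4r)$ then $|I_u|\ge r$. Otherwise every neighbourhood of its upper end contains a point where $|g-g(x)|>3(j+1)a$. Then $W_z$ cannot contain both ends, and (5.3) applies.

It follows that $\rho(z)\ge ct/(|I_u|r^m)$ for good $z\in I_u$. For bad $z$ the same bound follows from $\rho(z)\ge t/v$ and (5.5). Integrate over $I_u$ and then over $u$. ∎

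Put $b=(3J+4)a$. If $Q\ni x$ has generation $j$, is no larger than the anchor of $x$, and has a frame, define

$$K_j(x)=\Gamma_j(x)\cup\{\Sigma_j(x)\cap Z_Q\}.$$

This is a connected subset of $Z_Q$, and

$$|g-g(x)|\le b\quad\text{on $K_j(x)$, and on every sheet that meets }K_j(x).\tag{5.6}$$

**Step 3: Cells.** Fix a cube $Q_0$, of generation $i$, which is the anchor of some point. Let $\mathscr X$ be the set of good points of $Q_0$ whose anchors have generation at least $i$.

If the levels of the sheets belonging to $Q_0$ differ by at most $4a$, regard $Q_0$ as a single *cell*. Then $g$ is within $2b$ of one constant on $\mathscr X$.

Otherwise use the frame at $Q_0$. Among the sheets belonging to $Q_0$, choose a longest sequence $\Pi_1<\dots<\Pi_s$ in which consecutive levels differ by more than $3b$. A longest sequence exists, because consecutive members are at least $v/3$ apart, by (5.2) and (5.3). These *walls* cut $Z_{Q_0}$ into $s+1$ cells. We ignore the null set of points of $\mathscr X$ lying on walls. Since $2b+2a\le3b$, we have:

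> **(A)** A connected subset of $Z_{Q_0}$ on which $g$ is within $b$ of a constant cannot meet two consecutive walls. If it meets a cell, it does not reach the far walls of the neighbouring cells.

Call a cell *active* if it contains a point whose anchor is $Q_0$. By Lemma 5.3 and (A), the number of active cells of $Q_0=(o,r)$ is at most $Ct^{-1}\int_{B(o,4r)}\rho$. Summing over cubes and generations,

$$\#\{\text{active cells}\}\le C(\log n)R/t.\tag{5.7}$$

If $x\in\mathscr X$ lies in a cell, then $g(x)$ is within $4b$ of the level of one of that cell's walls. If $K_i(x)$ meets one of them, this follows from (5.6). If not, $\Sigma_i(x)$ lies inside the cell. Its level is then within $3b$ of that of one of the cell's walls, since otherwise it could be inserted in the sequence.

Therefore $g$ is within $17b$ of one constant on the part of $\mathscr X$ in the cell, unless the cell has two walls $\Pi^-<\Pi^+$ whose levels satisfy $|\lambda^+-\lambda^-|>13b$. In that case call it a *jump cell*. The points of $\mathscr X$ in a jump cell split into sets $\mathscr X^-$ and $\mathscr X^+$, on which $g$ is within $4b$ of $\lambda^-$ and $\lambda^+$ respectively.

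**Step 4: Separating the two sides of a jump.** Fix an active jump cell. Let $Q\subseteq Q_0$ be a cube of generation $j$ which meets both $\mathscr X^-$ and $\mathscr X^+$, and let $x^\pm$ denote arbitrary points of $\mathscr X^\pm\cap Q$. On the sets in (5.6) associated with $x^\pm$, $g$ is within $5b$ of $\lambda^\pm$. Values on the two sides therefore differ by more than $3b$. In particular $Q$ has a frame. We claim that, for a suitable direction of the $y$-axis,

$$\Sigma_j(x^-)<\Sigma_j(x^+)\quad\text{for all }x^-,x^+.\tag{5.8}$$

For $j=i$, connectedness gives $\Pi^-<\Sigma_i(x^+)$ and $\Sigma_i(x^-)<\Pi^+$. If (5.8) failed, then $\Pi^-<\Sigma_i(x^+)<\Sigma_i(x^-)<\Pi^+$ would lengthen the sequence of walls.

Suppose now that (5.8) holds in the parent of $Q$. The sheets $\Sigma_{j+1}(x^\pm)$ belong to both cubes, and have slope at most $1/10$ in both frames. So we may direct the $y$-axis of $Q$ to preserve their order. In $Z_Q$ the two sets $K_j(x^\pm)\cup\Sigma_{j+1}(x^\pm)$ are connected and disjoint. Hence the set for $x^-$ lies below $\Sigma_{j+1}(x^+)$, and consequently the set for $x^+$ lies above $\Sigma_j(x^-)$. This proves (5.8).

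Call a cube $Q\subseteq Q_0$ *resolved* if one of the following holds:

- $Q$ misses $\mathscr X^-$ or $\mathscr X^+$;
- some sheet belonging to $Q$ has $\mathscr X^-\cap Q$ below it and $\mathscr X^+\cap Q$ above it, apart from points in a set of volume at most $v$.

Starting with $Q_0$, replace each unresolved cube by its $64^d$ children. The process ends, since cubes of generation $0$ have volume at most $v$.

Consider an unresolved cube $Q=(o,r)$ of generation $j$. Call a sheet belonging to $Q$ *low* if it passes strictly below all of $\mathscr X^+\cap Q$, and *high* if it passes strictly above all of $\mathscr X^-\cap Q$. No sheet is both, since $Q$ is unresolved. Let $\mathscr A^-$ consist of the low sheets that meet some $K_j(x^-)$, and $\mathscr A^+$ of the high sheets that meet some $K_j(x^+)$. By (5.8) and connectedness, $\Sigma_j(x^\pm)\in\mathscr A^\pm$.

A member of $\mathscr A^-$ and a member of $\mathscr A^+$ are disjoint, by (5.6). The first lies below the second, as otherwise it would be high as well as low. Let $y^-$ be the upper envelope of $\mathscr A^-$ and $y^+$ the lower envelope of $\mathscr A^+$. Put

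$$\gamma(u)=y^+(u)-y^-(u),\qquad G=\{(u,y):|u|<r,\ y^-(u)<y<y^+(u)\}.$$

The gap $G$ lies between two sheets centred in $B(o,r)$, so $G\subseteq B(o,4r)$.

No sheet belonging to $Q$ meets $G$. For suppose $\Sigma$ does, and suppose by symmetry that it is not high. Then some $x^-$ lies on or above $\Sigma$, while $\Sigma_j(x^-)$ has a point below it. So $\Sigma$ meets $K_j(x^-)$. By (5.6) it misses every $K_j(x^+)$, and each of those sets has a point above it. Thus $\Sigma$ is low and lies in $\mathscr A^-$, contradicting the definition of $y^-$.

Consequently every good point $z=(u,y)\in G$ has $\ell_z<Dr$. Also $h_z\le3\gamma(u)$ by (5.3), because $W_z$ cannot meet members of both $\mathscr A^-$ and $\mathscr A^+$. If the segment of $G$ over $u$ contains a good point, (5.2) therefore gives $\gamma(u)\ge cv/r^m$. In that case $\rho\ge ct/\{\gamma(u)r^m\}$ at all points of the segment, good or bad. We conclude that, for each $|u|<r$,

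$$\text{either the segment of $G$ over $u$ is entirely bad, or }\int_{y^-(u)}^{y^+(u)}\rho\,dy\ge ct/r^m.\tag{5.9}$$

**Step 5: Counting unresolved cubes.** Fix $j\le i$. Let $\mathscr U$ be the set of pairs consisting of an active jump cell of generation $i$ and one of its unresolved cubes of generation $j$. Put $r=r_j$. We shall prove that

$$\#\mathscr U\le CR/t.\tag{5.10}$$

For each member of $\mathscr U$ choose any $\Sigma^\pm\in\mathscr A^\pm$. Let $\Omega$ be the part of $Z_Q\cap\{|u|<10r\}$ strictly between them, so that $G\subseteq\Omega$. Whatever the choices,

$$\text{no point lies in more than $C$ of the sets }\Omega.\tag{5.11}$$

To see this, note that by (5.6) and (A) both sheets lie, within $Z_Q$, strictly between the far walls of the cells adjacent to the jump cell. Let $\phi$ define one of those walls, and differentiate in the frame at $Q$.

- If $\partial_y\phi$ has no zero in $Z_Q$, the wall cannot meet a vertical segment joining $\Sigma^-$ to $\Sigma^+$.
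- If it has a zero, then (5.4) gives $|\partial_y\phi|\le1/50$ and $\partial_e\phi\ge9/10$ throughout $Z_Q$, for some horizontal unit vector $e$. Were $\phi$ to vanish at a point $(u,y)$ with $|u|<10r$, it would take opposite signs on $\Sigma^-$ over $u\pm9re$. That is impossible.

So $\Omega$ lies within three consecutive cells. Each point is in boundedly many cylinders of generation $j$, and each $Q$ has one ancestor of generation $i$. This proves (5.11).

Let $\Lambda\ge2$, put $L=\Lambda r$, and let $c_1$ be a small constant. Let $\mathscr U_1$ consist of those members of $\mathscr U$ with $\gamma(u)\ge c_1v/L^m$ for all $|u|<r$, and let $\mathscr U_2$ be the rest. For a member of $\mathscr U_1$, (5.9) implies

$$t^{-1}\int_G\rho+\Lambda^mv^{-1}\,|\{z\in G:z\text{ is bad}\}|\ge c .$$

By (5.11),

$$\#\mathscr U_1\le C\,(R/t+\Lambda^m\mu/v).\tag{5.12}$$

For a member of $\mathscr U_2$, choose $\Sigma^\pm$ whose vertical distance is less than $c_1v/L^m$ at some $|u|<r$. By (5.3), both of their windows have $h\le3c_1v/L^m$. By (5.2), both sheets have length at least $DL$, provided $3c_1\le D^{-m}$. In particular $L\le1$ if $\mathscr U_2$ is nonempty.

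Cover $\mathscr S$ by $CL^{-d}$ balls $B(o',L)$, and assign each member of $\mathscr U_2$ to a ball containing the centre of its cube. Its two sheets belong to $(o',L)$. Let $V$ be the volume between them in the cylinder of $(o',L)$.

The low sheet $\Sigma^-$ separates $\mathscr X^-\cap Q$ from $\mathscr X^+\cap Q$, except for points between $\Sigma^-$ and $\Sigma^+$. As $Q$ is unresolved, Lemma 5.2 gives

$$v<Cr^m\big(c_1vL^{-m}+r^2L^{-m-2}V\big).$$

Take $c_1$ so small that the first term on the right contributes at most $v/2$. If $k=1$ the second term is absent, so $\mathscr U_2$ is empty. Then (5.10) follows from (5.12) with $\Lambda=2$, since $a^2\mu\le R$. If $k\ge2$ we obtain

$$V\ge cv\Lambda^{m+2}.\tag{5.13}$$

We now bound the sum of these volumes. Work in the frame at one $(o',L)$, and fix a vertical line. Consider the members assigned to this ball whose cube centres are within $r$ of the line. For each of them, the open interval of the line between $\Sigma^-$ and $\Sigma^+$ is within $5r$ of the cube centre, and so lies in $\Omega$. By (5.11) the intervals have bounded overlap. They can therefore be split into boundedly many families of disjoint intervals.

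Take three members of one family, in order along the line. Write their sheets as $S_1<T_1$, $S_2<T_2$ and $S_3<T_3$. If the region between $S_1$ and $T_1$ met the region between $S_3$ and $T_3$, then $T_1$ would meet $S_3$. The connected set $T_1\cup S_3$ would then meet both $S_2$ and $T_2$. But $g$ oscillates by less than $2a$ on that set, whereas its values on $S_2$ and $T_2$ differ by more than $3b$.

So each point lies in at most two of the regions from one family. The volumes $V$ attached to the line therefore sum to at most $CL^d$. Integrating over the position of the line gives $r^m\sum V\le CL^{d+m}$ for each ball. Summing over balls gives $\sum_{\mathscr U_2}V\le C\Lambda^m$. With (5.13),

$$\#\mathscr U_2\le C/(v\Lambda^2).\tag{5.14}$$

The set $\mathscr U$ does not depend on $\Lambda$. Take $\Lambda=2+\mu^{-1/(d+1)}$, or let $\Lambda\to\infty$ if $\mu=0$. Since $\mu\le3^d$, (5.12) and (5.14) yield

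$$\#\mathscr U\le C\big(R+a^2\mu^{2/(d+1)}\big)/t.$$

Markov's inequality gives $a^2\mu^{2/(d+1)}\le R$, proving (5.10).

**Step 6: Construction of $F_a$.** Start from $F=0$, and treat the generations in the order $i=J,\dots,0$. On the part of each active cell lying in its cube $Q_0$, overwrite $F$ as follows.

- If it is not a jump cell, use the constant from Step 3, which can be taken to be the level of a sheet.
- If it is a jump cell, treat each resolved cube separately. Use $\lambda^-$ below the separating sheet and $\lambda^+$ above it, or the appropriate single value if the cube misses one of $\mathscr X^\pm$.

By (5.7) and (5.10), the number of overwritten regions is at most $N_0=C(\log n)^2R/t$. Up to a null set, each region $O$ is an intersection of at most $2d+3$ sets $\{\phi>0\}$ of degree at most $k$. Overwriting by $\lambda$ replaces $F$ with

$$\min\{\max(F,\lambda1_O),\ \lambda1_O+1_{O^c}\}.$$

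Here $\lambda1_O$ is a minimum of boundedly many steps, and $\lambda1_O+1_{O^c}$ is a maximum of boundedly many steps. So the final formula $F_a$ has size at most $CN_0$.

Almost every good point $x$ is overwritten at the generation of its anchor. At that generation and at every smaller one, $x$ belongs to the relevant set $\mathscr X$. Its final value is therefore within $17b$ of $g(x)$, unless $x$ is among the exceptions in a resolved cube. Choose $C_0$ so that $17b\le C_0a\log n$. Then $|E_a|\le\mu+vN_0$. Since $a^2\mu\le CR$ and $a^2v=t$, this proves (5.1). ∎

### 5.2. Proof of Theorem 3.2

There are at most $(8T)^N$ formulas of size $N$ in the restricted steps. Thus the weights $w(f)=N(f)\log(16T)$ satisfy $\sum_fe^{-w(f)}\le1$. Fix one such formula $f_0$, extend formulas by zero outside $\mathscr S$, and write $\nu_n$ for the empirical mean minus the true mean.

The variable $(f-f_0)(X_1)$ is bounded by $1$ and has variance at most $\|f-f_0\|^2$. Let $s>0$ and put $z_f=\{w(f)+s\}/n$. By Bernstein's inequality and a union bound, with probability at least $1-e^{-s}$, for all $f$,

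$$2\nu_n(f-f_0)\le2\|f-f_0\|(2z_f)^{1/2}+\tfrac43z_f\le\tfrac12\|f-g\|^2+\tfrac12\|f_0-g\|^2+10z_f .$$

The definition of $\tilde g$ gives

$$\|\tilde g-g\|^2\le\|f_0-g\|^2+2\nu_n(\tilde g-f_0)+10\{w(f_0)-w(\tilde g)\}/n .$$

Combining these inequalities and integrating over $s$,

$$E\|\tilde g-g\|^2\le3\|f_0-g\|^2+20\{w(f_0)+1\}/n .$$

Take $f$ from Theorem 3.1, and obtain $f_0$ by replacing each step with a nearby restricted step. Outside a set of volume $N(f)/n$, every step changes by at most $1/n$, and hence so does the formula. Therefore $\|f_0-f\|^2\le N(f)/n+n^{-2}$, and (3.1) follows.

For the second assertion, enumerate a countable dense set of admissible window parameters. Every window at $x$ contains a listed window at $x$ with at least half its volume. Let $\hat W_x$ be the first listed window for which $|\hat g_W-\tilde g(x)|$ is within $1/n$ of its infimum over the list. For each listed $W$,

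$$|\hat g_{\hat W_x}-g(x)|\le|\hat g_W-g(x)|+2|\tilde g(x)-g(x)|+n^{-1}.$$

By (2.1), the mean squared error at $x$ is at most $C[\rho(x)+E\{\tilde g(x)-g(x)\}^2]$. Integrate over $\mathscr S$. ∎

### 5.3. Proof of Theorem 3.3

Put $\delta=n^{-2/(d+1)}$. Choose points $\theta_1,\dots,\theta_M$ on the unit sphere, at least $2\delta^{1/2}$ apart, with $M\asymp\delta^{-m/2}$. Let $\psi$ be a fixed smooth function supported in $(-1,1)$, with $0\le\psi\le1$ and $\psi(0)=1$. For $\omega\in\{0,1\}^M$, let $A_\omega$ be the star-shaped set about the centre of $\mathscr S$ with radial function

$$\tfrac14+\delta\sum_i\omega_i\,\psi(|\theta-\theta_i|^2/\delta).$$

The $M$ bumps are disjoint, and each has volume of order $\delta^{(d+1)/2}=n^{-1}$. With $\mathscr B=[-5,6]^d$, put

$$g_\omega=(1_{\mathscr B}+1_{A_\omega})/(|\mathscr B|+|A_\omega|).$$

These densities satisfy $(C_g)$ and are bounded below on their common support. The squared distance $\|g_\omega-g_{\omega'}\|^2$ is at least $c/n$ times the Hamming distance between $\omega$ and $\omega'$. When the Hamming distance is one, the $\chi^2$ divergence for a single observation is at most $C/n$, so the Kullback–Leibler divergence for the sample is at most $C$.

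Under this last condition, Assouad's lemma [18, Theorem 2.12] states that every estimator of $\omega$ has maximal expected Hamming error at least $Me^{-C}/4$. Apply it to the index of the $g_\omega$ nearest to $\bar g$. We obtain

$$\inf_{\bar g}\max_\omega E_\omega\|\bar g-g_\omega\|^2\ge cM/n\ge c\,n^{-2/(d+1)}.\tag{5.15}$$

The radial functions are bounded below and uniformly bounded in $C^2$. Hence, for a fixed $\tau\in(0,1)$, every point of $\partial A_\omega$ is touched by an interior and an exterior ball of radius $\tau$. Let $x\in\mathscr S^+\setminus\partial A_\omega$, and put $s=\min\{\tau,\operatorname{dist}(x,\partial A_\omega)\}$. In suitable coordinates with origin $x$, the density $g_\omega$ is constant on the open ball of radius $\tau$ centred at $(0,\tau-s)$. This ball contains the set

$$\{-s+|u|^2/\tau<y<2\tau-s-|u|^2/\tau\}.$$

It therefore contains the window with $P(u)=|u|^2/\tau$, $\ell=\tau/2$ and $h=s/2$, which satisfies $(C_P)$ when $k\ge2$. Thus $\rho(x)\le\min\{2,C/(ns)\}$.

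For $s\le\tau$, the points within distance $s$ of $\partial A_\omega$ have volume at most $Cs$. Since $\rho\le2$, it follows that

$$R_p(g_\omega)^p\le CR_1(g_\omega)\le Cn^{-1}\log n .$$

Together with (5.15), this proves the lower bound.

Finally, $\rho\le2$ and $R_1\ge n^{-1}$ imply that, for every $g$ satisfying $(C_g)$,

$$R_{(d+1)/2}\le CR_1^{2/(d+1)}\le Cn^{(d-1)/(d+1)}R_1 .$$

The upper bound on $\pi_n(1)$ now follows from Theorem 3.2. ∎
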